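\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimax rates and M-type smoothing splines for symmetric unimodal errors with unknown and unequal scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rates of convergence available for M-type smoothing splines require all observations to be of comparable quality. We study equispaced nonparametric regression with independent, symmetric and unimodal errors, assuming only that an unknown, evenly spread set of about $k$ of the $n$ errors has scale at most $\sigma$. For bounded regression functions with a bounded derivative of order $m\geq 2$, we determine the minimax $\mathcal{L}^2$ risk up to constant factors for all $n$, $k$ and $\sigma$. For fixed $\sigma>0$ the effective sample size is $k^{4/3}n^{-1/3}$. Two further regimes arise as $\sigma$ decreases, and in both the rate is slower than the corresponding location problem suggests. We then show, for fixed $\sigma>0$, that smoothing splines with a non-random symmetric convex loss and smoothing parameter have effective sample size at most $k^2/n$, whereas an explicit non-convex and non-smooth loss, minimized under a bound on the supremum norm, attains the minimax rate. Under the same bound, a square-root loss with a data-driven smoothing parameter attains this rate up to a logarithmic factor without knowledge of $k$ and $\sigma$.
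\end{abstract}

\section{Introduction}
\label{sec:1}

Suppose that responses $Y_1,\ldots,Y_n$ are recorded at the points $t_i=i/n$ according to
\begin{equation}
\label{eq:model}
Y_i=f_o(t_i)+\epsilon_i,\quad (i=1,\ldots,n),
\end{equation}
where the errors are independent and $f_o$ belongs to the Sobolev space $\mathcal{W}^{m,2}([0,1])$ of functions with a square-integrable $m$th derivative. When some responses may be grossly inaccurate, a standard estimator of $f_o$ is the M-type smoothing spline of \citet{Huber:1979}, which minimizes
\begin{equation}
\label{eq:crit}
\frac1n\sum_{i=1}^n\rho\left(Y_i-f(t_i)\right)+\lambda\int_0^1|f^{(m)}(t)|^2dt
\end{equation}
for a loss function $\rho$ and a smoothing parameter $\lambda>0$.

For smooth convex losses, \citet{Cox:1983} showed that this estimator converges at the rate $n^{-m/(2m+1)}$, which is optimal under Gaussian errors \citep{Stone:1982}. \citet{Kal:2020} removed the smoothness requirement, so that the absolute and Huber losses are covered with no moment conditions, and \citet{Kal:2026} treats convex losses in general reproducing kernel Hilbert spaces. \citet{Kal:2020} also observes that the errors need not be identically distributed, provided that the curvatures of the expected losses are bounded away from zero and infinity uniformly in $i$. For the absolute loss this means that all error densities have comparable height at the origin.

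This paper asks what can be achieved when that proviso is dropped. If measurements are pooled from sources of unknown reliability, then only $k$ of the $n$ responses may be accurate, with $k$ much smaller than $n$, while the others have arbitrary scales. These scales can change from one observation to the next, so there is no variance function to estimate. One would like to know how well $f_o$ can be recovered, whether the usual resistant smoothing splines achieve this and, if not, which objective function does.

The first question has been studied in depth for constant $f_o$, starting with \citet{Chi:2014}. \citet{Pensia:2022} and \citet{Devroye:2023} combine the median with a modal interval. For Gaussian errors of which $k$ have standard deviation at most $\sigma$, the lower bounds of \citet{Liang:2020} and the upper bounds of \citet{Compton:2024} identify the optimal error, up to logarithmic factors and for $k$ of at least logarithmic order, as
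\begin{equation}
\label{eq:loc}
\sigma\max\{\nu^{-1/2},\nu^{-3/2}\},\qquad \nu=k^{4/3}n^{-1/3}.
\end{equation}
\citet{Compton:2026} consider linear regression and its computational aspects. We are not aware of a corresponding result for a smooth regression function.

We answer the three questions for symmetric unimodal errors, evenly spread accurate observations and $m\geq2$. Theorem~\ref{Thm:1} gives the minimax risk, without logarithmic factors, for every $n$, $k$ and $\sigma\geq0$. For fixed $\sigma>0$ it is the classical risk with $n$ replaced by $\nu$. For small $\sigma$ it cannot be obtained by applying \eqref{eq:loc} locally, because a smooth curve can hide the accurate observations in a way that a constant cannot. For fixed $\sigma>0$, Theorem~\ref{Thm:2} shows that symmetric convex losses with non-random tuning are limited to the smaller effective sample size $k^2/n$, and Theorems~\ref{Thm:3} and~\ref{Thm:4} show that losses which are concave in $|x|$ overcome this limit. In particular, if $n^{1/4}\ll k\ll n^{1/2}$, then none of these convex smoothing splines is uniformly consistent, although a non-convex one is.

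\section{Main results: minimax rates and optimal objective functions}
\label{sec:2}

Throughout, $n\geq m\geq2$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms on $[0,1]$, $\|\cdot\|_I$ for the supremum norm on an interval $I$, and $J(f)=\|f^{(m)}\|_2$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. For $R>0$ we consider the following subsets of $\mathcal{W}^{m,2}([0,1])$:
\begin{equation*}
\mathcal{H}(R)=\{f:\|f\|_\infty\leq R,\ \|f^{(m)}\|_\infty\leq R\}\ \subset\ \mathcal{W}(R)=\{f:\|f\|_\infty\leq R,\ J(f)\leq R\}.
\end{equation*}
Our conditions on the errors involve an integer $1\leq G\leq n$ and a number $\sigma\geq0$.

\begin{itemize}
\item[(A1)] The errors are independent, and each of them is symmetric and unimodal about zero.
\item[(A2)] Among any $G$ consecutive indices there is an $i$ with $\Pr(|\epsilon_i|\leq\sigma)\geq1/2$.
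\end{itemize}

We call the indices with $\Pr(|\epsilon_i|\leq\sigma)\geq1/2$ \emph{precise}. Their positions are unknown. Condition (A1) means that, apart from a possible atom at zero, $\epsilon_i$ has an even density that is nonincreasing on $(0,\infty)$. Condition (A2) guarantees about $k=n/G$ precise observations and prevents them from all falling in one part of the interval. Nothing is assumed about the size of the remaining errors or their arrangement.

Example 1 (Unknown variances). Gaussian errors with mean zero and standard deviations $\sigma_i$ satisfy the conditions if every run of $G$ indices contains one with $\sigma_i\leq\sigma$.

Example 2 (Heavy tails). Each $\epsilon_i$ may be a multiple of a Cauchy, Laplace, Slash or centred uniform variable. Both the family and the scale may vary with $i$.

Example 3 (Exact observations). The case $\sigma=0$ covers data in which one response in every $G$ is free of error, without an indication of which one.

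To state the minimax rate, put
\begin{equation}
\label{eq:h}
k=\frac nG,\quad \nu=\frac{n}{G^{4/3}},\quad s=\max\left\{\Big(\frac\sigma R\Big)^{1/m},\frac1k\right\},\quad
h=\min\left\{1,\ \max\Big(\frac{s^{2m}}{\nu},\frac{s^{2m-2}}{\nu^3}\Big)^{1/(2m+1)}\right\}.
\end{equation}

\begin{theorem}
\label{Thm:1}
Let $m\geq2$, $1\leq G\leq n$, $\sigma\geq0$ and $R>0$.
\begin{itemize}
\item[(i)] There is an estimator $\widetilde f_n$, depending on $G$, $\sigma$ and $R$, such that for all $f_o\in\mathcal{H}(R)$ and all errors satisfying (A1)--(A2),
\begin{equation*}
\sup_{t\in[0,1]}\E\{|\widetilde f_n(t)-f_o(t)|^2\}\leq CR^2h^{2m}.
\end{equation*}
\item[(ii)] For every estimator $\widehat f_n$ there are $f_o\in\mathcal{H}(R)$ and Gaussian errors satisfying (A1)--(A2), with some variances equal to zero if $\sigma=0$, such that
\begin{equation*}
\Pr\big(\|\widehat f_n-f_o\|_2\geq cRh^m\big)\geq1/7.
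\end{equation*}
\end{itemize}
\end{theorem}

The minimax integrated squared error is therefore of exact order $R^2h^{2m}$. Written out, this is the smaller of $R^2$ and
\begin{equation*}
\begin{cases}
R^2\big\{(\sigma/R)^2\,n^{1/3}k^{-4/3}\big\}^{2m/(2m+1)}, & \sigma/R\geq\nu^{-m},\\[2pt]
R^2\big\{(\sigma/R)^{2-2/m}\,nk^{-4}\big\}^{2m/(2m+1)}, & k^{-m}\leq\sigma/R\leq\nu^{-m},\\[2pt]
R^2\big\{nk^{-2m-2}\big\}^{2m/(2m+1)}, & \sigma/R\leq k^{-m}.
\end{cases}
\end{equation*}
For fixed $R$ and $\sigma>0$, uniformly consistent estimation is possible if and only if $k/n^{1/4}\to\infty$. For $\sigma=0$ the condition becomes $k/n^{1/(2m+2)}\to\infty$ and depends on the smoothness.

It is instructive to apply \eqref{eq:loc} in a window and balance the result against the bias. In the first regime this gives the correct bandwidth. In the other two, where $s\nu<1$, it gives $s(s\nu)^{-3/(2m+3)}$, whereas the correct bandwidth is the larger $s(s\nu)^{-3/(2m+1)}$. The reason is that $f_o$ may oscillate at every scale between $s$ and $h$, and then the precise observations do not line up along a polynomial. The problem resembles the detection of a curve in a cloud of points \citep{AC:2006}. Our lower bound adapts the use of unpredictable paths in \citet{BPP:1998} and \citet{AC:2008}, and combines it with a two-variance construction of the kind used by \citet{Liang:2020}.

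We now turn to smoothing splines, for which we assume $\sigma\geq R$. When $\sigma>0$ and $R$ are fixed this affects only constants, since one may increase $\sigma$ in upper bounds and decrease $R$ in lower bounds. Define
\begin{equation*}
h_c=\left(\frac{\sigma^2}{R^2}\,\frac{n}{k^2}\right)^{1/(2m+1)}.
\end{equation*}

\begin{theorem}
\label{Thm:2}
There is an integer $G_0$, depending only on $m$, with the following property. Let $G\geq G_0$, $n\geq G_0^2$ and $\sigma\geq R$. For every even, convex and non-constant $\rho:\mathbb{R}\to\mathbb{R}$ and every $\lambda>0$, there are $f_o\in\mathcal{H}(R)$ and Gaussian errors satisfying (A1)--(A2) such that, with probability at least $1/4$, every minimizer $\widehat f_n$ of \eqref{eq:crit} satisfies
\begin{equation*}
\|\widehat f_n-f_o\|_2\geq cR\min(1,h_c)^m.
\end{equation*}
\end{theorem}

Here $\rho$ and $\lambda$ are non-random but may depend on $n$, $G$, $\sigma$ and $R$. Convexity thus costs a factor of at least $G^{2/3}$ in the effective sample size. With a monotone score function, an observation of enormous scale contributes the largest possible amount of noise and no information.

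The remedy is a score function that decreases slowly. Heuristically, for $\rho(x)=|x|^p$ with $1/2<p\leq1$, an error of scale $\sigma_i$ adds $\sigma_i^{p-2}$ to the curvature of the objective function and $\sigma_i^{2p-2}$ to the variance of its gradient. The resulting worst-case effective sample size is $nG^{-2/(2-p)}$, which approaches $\nu$ as $p\downarrow1/2$. At $p=1/2$ a logarithm appears in the variance, and the following loss avoids it. Write $\rho_w(x)=\min(|x|/w,1)$ and let
\begin{equation}
\label{eq:loss}
\rho(x)=\rho_w(x)+G^{-1/15}\big\{(1+|x|/w)^{3/5}-1\big\},\qquad w=8\sigma.
\end{equation}
By a \emph{restricted} M-type smoothing spline we mean a minimizer of \eqref{eq:crit} over $\{f\in\mathcal{W}^{m,2}([0,1]):\|f\|_\infty\leq2R\}$. One exists for every continuous nonnegative loss, since a minimizing sequence is bounded in $\mathcal{W}^{m,2}([0,1])$ and has a subsequence that converges weakly and uniformly.

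\begin{theorem}
\label{Thm:3}
Assume (A1)--(A2), $f_o\in\mathcal{W}(R)$ and $R^2\leq\sigma^2\leq R^2\nu$, so that $h^{2m+1}=\sigma^2/(R^2\nu)$. Let $\widehat f_n$ be a restricted M-type smoothing spline with loss \eqref{eq:loss} and $\lambda=h^{2m}/(G\sigma^2)$. Then, for all $x\geq1$,
\begin{equation*}
\Pr\big(\|\widehat f_n^{(j)}-f_o^{(j)}\|_2\leq xRh^{m-j}\ \text{ for } j=0,\ldots,m\big)\geq1-C/x.
\end{equation*}
With probability at least $1-Ch^{m-1/2}$ the restriction is inactive and $\widehat f_n$ is a natural spline of order $2m$ with knots at the $t_i$. If $h_c\leq1$, the same statements hold for the loss $\rho(x)=|x|/\sigma$ with $h_c$ in place of $h$ throughout.
\end{theorem}

By Theorem~\ref{Thm:1}(ii), the loss \eqref{eq:loss} gives the optimal rate for $f_o$ over both $\mathcal{H}(R)$ and $\mathcal{W}(R)$. The last statement shows that the rate in Theorem~\ref{Thm:2} is sharp and is attained by least absolute deviations. For instance, with $m=2$ and $k\asymp n^{3/4}$ the best convex loss gives a squared error of order $n^{-2/5}$, while \eqref{eq:loss} gives $n^{-8/15}$.

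\section{The minimax estimator and smoothing parameter selection}
\label{sec:3}

We first describe the estimator of Theorem~\ref{Thm:1}(i). It refines a local polynomial along dyadic intervals by pairwise comparisons in the manner of \citet{Birge:1983}. Each comparison uses signs when these are conclusive and a bounded loss otherwise. This division of labour comes from the location estimators of \citet{Pensia:2022}, \citet{Devroye:2023} and \citet{Compton:2024}. Here the bounded loss must in addition be minimized over smooth perturbations of the polynomial.

Divide the data by $R$, so that $R=1$. Let $L\geq16m^2$ be a sufficiently large constant, depending only on $m$, and for this estimator put $w=(Ls)^m\geq8\sigma$. If $Lh>1$, set $\widetilde f_n=0$. Otherwise, for each dyadic interval $I\subset[0,1]$ with left endpoint $t_I$ and length $\ell\geq Lh$, put
\begin{equation*}
\delta=\ell^m,\qquad N=n\ell,\qquad z=\ell/h.
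\end{equation*}
Let $\mathcal{P}_I$ consist of the polynomials $\sum_{j<m}\beta_j\{(t-t_I)/\ell\}^j$ with all $\beta_j\in(\delta/m)\mathbb{Z}$. Let $\mathcal{E}_I$ be a smallest subset of $\{e:\|e\|_I\leq2\delta,\ \|e^{(m)}\|_I\leq1\}$ that approximates every member of this set within $\min(\delta,w)/4$ in $\|\cdot\|_I$.

Two polynomials $p,p'\in\mathcal{P}_I$ with $\|p-p'\|_I\geq20\delta$ are compared as follows. Divide $I$ into $4m^2$ equal parts. By Markov's inequality for polynomials, $|p-p'|\geq10\delta$ on one of the parts. Fix such a part $I'$ for each unordered pair.
\begin{enumerate}
\item Each $t_i\in I'$ votes for the polynomial whose value at $t_i$ is strictly closer to $Y_i$. If one polynomial leads by more than $(zN)^{1/2}$ votes, it wins.
\item Otherwise the winner, if any, is the polynomial with the strictly smaller value of
\begin{equation*}
\min_{e\in\mathcal{E}_I}\sum_{t_i\in I'}\rho_w\left(Y_i-p(t_i)-e(t_i)\right).
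\end{equation*}
\end{enumerate}
We select polynomials $p_I$ from the longest intervals to the shortest. Let $\bar p$ be the polynomial selected for the parent of $I$, with $\bar p=0$ if $I=[0,1]$, and let $\mathcal{C}_I=\{p\in\mathcal{P}_I:\|p-\bar p\|_I\leq24\cdot2^m\delta\}$, a finite non-empty set with a fixed ordering. Take for $p_I$ the first member of $\mathcal{C}_I$ that wins against all members at distance at least $20\delta$ from it, or the first member of $\mathcal{C}_I$ if there is no such winner. Finally, set $\widetilde f_n=p_I$ on each of the shortest intervals.

Both $\widetilde f_n$ and the spline of Theorem~\ref{Thm:3} use $G$ and $\sigma$. For $\sigma\geq R$ this can be avoided at a logarithmic cost. Consider
\begin{equation}
\label{eq:sqrt}
\rho(x)=(1+|x|/R)^{1/2}-1,\qquad h_l=\left\{\frac{2^{4l/3}\log(en)}{n}\right\}^{1/(2m+1)},\qquad \lambda_l=\frac{2^{-l}h_l^{2m}}{R^2}.
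\end{equation}
Let $l_n\geq0$ be the largest $l$ with $h_l\leq1$ and, for $0\leq l\leq l_n$, let $\widehat f_{n,l}$ be a restricted M-type smoothing spline with this loss and $\lambda=\lambda_l$. Following the principle of \citet{Lepski:1990}, let $\widehat l$ be the smallest $l\in\{0,\ldots,l_n\}$ such that
\begin{equation*}
\|\widehat f_{n,j}-\widehat f_{n,j+1}\|_2\leq2Rh_{j+1}^m\quad\text{for all } l\leq j<l_n.
\end{equation*}

\begin{theorem}
\label{Thm:4}
Let $f_o\in\mathcal{W}(R)$. For every $G$ and every $\sigma\geq R$ for which (A1)--(A2) hold, and all $x\geq1$,
\begin{equation*}
\Pr\left(\|\widehat f_{n,\widehat l}-f_o\|_2>xR\left\{\frac{\sigma^2\log(en)}{R^2\nu}\right\}^{m/(2m+1)}\right)\leq Cx^{-1/2}.
\end{equation*}
\end{theorem}

This estimator depends only on $m$ and $R$ and needs no auxiliary scale estimate. Its objective function is not convex, and the theorem concerns a global minimizer under the restriction. We make no claim about the local minimizers that an iterative algorithm may return.

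\section{Concluding remarks}
\label{sec:4}

When all observations are of comparable quality, the usual convex losses share one rate of convergence. Under (A1)--(A2) with a fixed noise level, the choice of loss changes the rate. The best effective sample size is $k^{4/3}n^{-1/3}$, symmetric convex losses reach only $k^2/n$, and a loss growing roughly like $|x|^{1/2}$ closes the gap. When the precise observations are very accurate, the minimax rate passes through two more regimes that are specific to the nonparametric problem.

Several questions remain. In these two regimes our upper bound holds over $\mathcal{H}(R)$ and comes from an exhaustive search that uses $G$ and $\sigma$. We do not know whether the same rates can be attained over $\mathcal{W}(R)$, or adaptively. The assumption $m\geq2$ enters both the lower bound and the analysis of the splines, so the case $m=1$ needs separate study. It would also be useful to have an efficient algorithm with the guarantee of Theorem~\ref{Thm:4}.

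\section*{Appendix: Proofs}

By rescaling we take $R=1$ in all proofs.

\subsection*{Preliminaries}

We use the standard Sobolev inequalities \citep[see][Chapter 13]{Eg:2009}: for $g\in\mathcal{W}^{m,2}([0,1])$, $0<\eta\leq1$ and $0\leq j\leq m$,
\begin{equation}
\label{eq:sob}
\eta\|g\|_\infty^2+\eta^{2j}\|g^{(j)}\|_2^2\leq C\|g\|_{(\eta)}^2,\qquad \|g\|_{(\eta)}^2:=\|g\|_2^2+\eta^{2m}J(g)^2.
\end{equation}
For a Lipschitz loss $\rho$ write
\begin{equation*}
M_i(u)=\E\{\rho(\epsilon_i-u)-\rho(\epsilon_i)\},\quad D(g)=\frac1n\sum_{i=1}^n\{\rho(\epsilon_i-g(t_i))-\rho(\epsilon_i)\},\quad Z(g)=D(g)-\E D(g).
\end{equation*}
Suppose that $\mathcal{G}$ lies in the centred ball of radius $y$ of a Hilbert space with reproducing kernel $\mathcal{K}$. Suppose also that $u\mapsto\rho(\epsilon_i-u)$ has Lipschitz constant $L_i=L_i(\epsilon_i)$ on an interval containing zero and all $g(t_i)$, $g\in\mathcal{G}$. Symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{LT:1991} give, with independent random signs $r_i$,
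\begin{equation}
\label{eq:contr}
\E\sup_{g\in\mathcal{G}}|Z(g)|\leq4\,\E\sup_{g\in\mathcal{G}}\Big|\frac1n\sum_{i=1}^nr_iL_ig(t_i)\Big|\leq\frac{4y}{n}\Big\{\sum_{i=1}^n\E(L_i^2)\,\mathcal{K}(t_i,t_i)\Big\}^{1/2}.
\end{equation}

By Khintchine's representation of unimodal laws, under (A1) we may write $\epsilon_i=S_iU_i$, where $S_i\geq0$ and $U_i$ is uniform on $[-1,1]$ and independent of $S_i$. Put $\pi_i(x)=\Pr(|\epsilon_i|\leq x)$. For $y\geq x>0$, unimodality implies that $\pi_i(y)\leq(y/x)\pi_i(x)$ and that the density of $\epsilon_i$ at $\pm y$ is at most $\pi_i(x)/(2x)$. If $i$ is precise, then $1/2\leq\Pr(S_i\leq4\sigma)+\Pr(S_i>4\sigma)/4$, so that
\begin{equation}
\label{eq:third}
\Pr(S_i\leq4\sigma)\geq1/3.
\end{equation}

\begin{lemma}
\label{Lem:1}
Assume (A1). Let $\rho$ be even and Lipschitz, and concave and nondecreasing on $[0,\infty)$ with right derivative $\rho'$. Then $M_i$ is even and, for $0\leq u'\leq u$,
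\begin{equation*}
M_i(u)-M_i(u')\geq\E\int_{u'}^u\rho'(S_i+v)\frac{v}{S_i+v}\,dv\geq0.
\end{equation*}
If $\rho=\rho_w$ with $w\geq8\sigma$, $i$ is precise and $u\leq w/2$, then $M_i(u)-M_i(u')\geq(u^2-u'^2)/(6w^2)$.
\end{lemma}

\begin{proof}
Condition on $S_i=x$. For $x=0$ the first inequality is an equality. For $x>0$ the conditional mean of $\rho(\epsilon_i-v)$ has derivative
\begin{equation*}
\frac{\rho(x+v)-\rho(|x-v|)}{2x}\geq\rho'(x+v)\frac{\min(x,v)}{x}\geq\rho'(x+v)\frac{v}{x+v},\qquad v>0.
\end{equation*}
For $\rho_w$ the last expression is at least $v/w^2$ when $x\leq4\sigma$ and $v<w/2$. Now use \eqref{eq:third}.
\end{proof}

\subsection*{Proof of Theorem~\ref{Thm:1}(i)}

If $Lh>1$ the claim is trivial, so assume $Lh\leq1$. From \eqref{eq:h} and $\nu\leq k$ we obtain
\begin{equation}
\label{eq:hfacts}
\nu h^{2m+1}\geq s^{2m},\qquad \nu^3h^{2m+1}\geq s^{2m-2},\qquad ks\geq1,\qquad kh\geq1.
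\end{equation}
Fix a dyadic interval $I$ with $z=\ell/h\geq L$. Rounding the coefficients of the Taylor polynomial of $f_o$ gives $p_*\in\mathcal{P}_I$ with $\|f_o-p_*\|_I\leq2\delta$. Put $\omega=\min(\delta/w,1)$ and choose $e_*\in\mathcal{E}_I$ with $\|f_o-p_*-e_*\|_I\leq\omega w/4$. Let $\Omega_I$ be the event that $p_*$ wins against every $p\in\mathcal{P}_I$ with $20\delta\leq\|p-p_*\|_I\leq48\cdot2^m\delta$. There are at most $C$ such $p$. We claim that, for $L$ large enough,
\begin{equation}
\label{eq:duel}
\Pr(\Omega_I^c)\leq C\exp(-cz).
\end{equation}
The constants in the proof of \eqref{eq:duel} do not depend on $L$.

Consider first the vote. Fix $p$ and the corresponding part $I'$, and put $\mu=\sum_{t_i\in I'}\pi_i(\delta)$. On $I'$ the difference $p-p_*$ has constant sign, which by symmetry we may take to be positive. Then $(p+p_*)/2\geq f_o+3\delta$ on $I'$, so $t_i$ votes for $p_*$ whenever $\epsilon_i\leq\delta$. The lead of $p_*$ is therefore at least $\sum_{t_i\in I'}(2\cdot\mathbf{1}\{\epsilon_i\leq\delta\}-1)$. This sum has mean $\mu$ and at most $2N$ terms. By Hoeffding's inequality it is at least $\mu-(zN)^{1/2}$, except with probability $\exp(-z/4)$. In that case $p$ does not win the vote, and $p_*$ wins it if $\mu>2(zN)^{1/2}$. It remains to examine the second step when
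\begin{equation}
\label{eq:mu}
\mu\leq2(zN)^{1/2},\quad\text{so that}\quad \frac{(k\ell)^2}{\mu}\geq\frac{(\nu\ell)^{3/2}}{2z^{1/2}}.
\end{equation}

Fix $e\in\mathcal{E}_I$. For $t_i\in I'$ put $u_i=(p+e-f_o)(t_i)$, $u_i^*=(p_*+e_*-f_o)(t_i)$ and
\begin{equation*}
X_i=\rho_w(\epsilon_i-u_i)-\rho_w(\epsilon_i-u_i^*).
\end{equation*}
If $\sum X_i>0$ for every $e$, then $p_*$ wins the second step. We have $6\delta\leq|u_i|\leq C\delta$ and $|u_i^*|\leq\omega w/4$, whence $|X_i|\leq C\omega$. Since $|u_i|\geq\omega w/2$, Lemma~\ref{Lem:1} shows that $\E X_i\geq0$ for all $i$ and $\E X_i\geq\omega^2/32$ for precise $i$. As $k\ell\geq z\geq16m^2$, the part $I'$ contains at least $k\ell/(8m^2)$ precise points. Thus
\begin{equation*}
\Gamma:=\sum\E X_i\geq ck\ell\omega^2.
\end{equation*}
Put $d=\ell/(Ls)=(\delta/w)^{1/m}$. The $\varepsilon$-entropy of $\{e:\|e\|_\infty\leq2,\|e^{(m)}\|_\infty\leq1\}$ in the supremum norm is at most $C\varepsilon^{-1/m}$ for $\varepsilon\leq1$ \citep{KT:1959}. After rescaling, this gives $\log|\mathcal{E}_I|\leq C\max(1,d)$.

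Suppose that $d\leq1$. Then $X_i=0$ unless $|\epsilon_i|\leq Cw$, so $\sum\E X_i^2\leq C\omega^2\sum\pi_i(Cw)\leq C\omega\mu$. Bernstein's inequality gives
\begin{equation*}
\Pr\Big(\sum X_i\leq0\Big)\leq\exp\big[-c\min\{k\ell\omega,\ (k\ell)^2\omega^3/\mu\}\big].
\end{equation*}
By \eqref{eq:hfacts}, $\nu\ell\omega^2\geq z^{2m+1}L^{-2m}\geq z$. Hence $k\ell\omega\geq z$ and, by \eqref{eq:mu}, $(k\ell)^2\omega^3/\mu\geq z/2$. A union bound over $e$ and $p$ proves \eqref{eq:duel} in this case.

Suppose that $d>1$, so that $\omega=1$. Put $K_i=1-\rho_w(\epsilon_i-u_i)$ and $K_i^*=1-\rho_w(\epsilon_i-u_i^*)$. Then $X_i^2\leq K_i^*+K_i=X_i+2K_i$. Since $K_i$ vanishes unless $|\epsilon_i|\geq\delta$, the bound on the density gives $\E K_i\leq w\pi_i(\delta)/(2\delta)$. Therefore $\sum\E X_i^2\leq\Gamma+d^{-m}\mu$ and
\begin{equation*}
\Pr\Big(\sum X_i\leq0\Big)\leq\exp\big[-c\min\{k\ell,\ (k\ell)^2d^m/\mu\}\big].
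\end{equation*}
By \eqref{eq:hfacts}, $k\ell\geq\max(z,Ld)$ and $(\nu\ell)^{3/2}d^{m-1}\geq z^{m+1/2}L^{1-m}\geq z^{3/2}$. Together with \eqref{eq:mu} this gives $(k\ell)^2d^m/\mu\geq dz/2$. The minimum is thus at least $\max(z,Ld)/2$. For large $L$ the exponent exceeds $2\log|\mathcal{E}_I|$, and a union bound again proves \eqref{eq:duel}.

We now follow the recursion. Suppose that $\Omega_I$ holds and $\|\bar p-f_o\|_I\leq22\cdot2^m\delta$; the latter is true for $I=[0,1]$. Then $p_*\in\mathcal{C}_I$, and $p_*$ wins against all members of $\mathcal{C}_I$ at distance at least $20\delta$. So $p_I$ has the same property. As two polynomials cannot each win against the other, $\|p_I-p_*\|_I<20\delta$ and $\|p_I-f_o\|_I\leq22\delta$. This is the hypothesis required for the two halves of $I$.

Fix $t$, and let $I_0\subset I_1\subset\cdots\subset[0,1]$ be the intervals of the construction that contain $t$. Their lengths are $\ell_j=2^j\ell_0$ with $Lh\leq\ell_0<2Lh$. The step at $I_j$ always changes the polynomial by at most $C\ell_j^m$. Hence $|\widetilde f_n(t)-f_o(t)|\leq C\ell_j^m$ whenever $\Omega_{I_l}$ holds for all $l\geq j$, and this includes the case $\ell_j=2$, in which no event is required. It follows that
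\begin{equation*}
\E\{|\widetilde f_n(t)-f_o(t)|^2\}\leq C\ell_0^{2m}+C\sum_{j\geq0}\ell_{j+1}^{2m}\exp(-c2^j)\leq Ch^{2m}.
\end{equation*}
The proof is complete.

\subsection*{Proof of Theorem~\ref{Thm:1}(ii)}

Fix a non-zero smooth $\zeta$, supported in $(0,1)$, with $\|\zeta\|_\infty\leq1$ and $\|\zeta^{(m)}\|_\infty\leq1$. For an integer $K\geq1$, $\theta\in\{-1,1\}^K$ and $0<\gamma\leq1/2$, put
\begin{equation*}
\zeta_j(t)=\zeta(Kt-j+1),\qquad f_\theta=\gamma K^{-m}\sum_{j=1}^K\theta_j\zeta_j\in\mathcal{H}(1/2).
\end{equation*}
Let $\theta$ be uniformly distributed. Suppose that every estimator of $\theta$ has an expected proportion of wrong coordinates of at least $1/4$. Then this proportion is at least $1/8$ with probability at least $1/7$. Applied to the signs of $\int\widehat f_n\zeta_j$, this yields
\begin{equation}
\label{eq:cube}
\Pr\big(\|\widehat f_n-f_\theta\|_2\geq c\gamma K^{-m}\big)\geq1/7.
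\end{equation}

We also randomize the variances. For $G\geq6$, divide the indices into consecutive groups of size $H=\lfloor G/3\rfloor\geq G/6$ and a remainder, and call every second complete group active. Choose one index uniformly from each active group, independently, and call the resulting set $A$. The errors have standard deviation $\sigma$ on $A$ and $B\geq\sigma$ elsewhere. Any $G$ consecutive indices contain an active group, so (A2) always holds. We write $\phi_\tau$ for the $N(0,\tau^2)$ density.

\medskip\noindent\emph{Step 1: a lower bound of order $\min(1,\sigma^2/\nu)^{m/(2m+1)}$.} Let $\sigma>0$ and $B=\sigma G^{2/3}$, and let $q$ be the joint density of the errors, averaged over $A$. It is even in each coordinate, so its Fisher information matrix for location is diagonal. We show that the entries are at most $C/B^2$. This is clear outside the active groups.

Put $r=\phi_\sigma/\phi_B$, so that $r\leq B/\sigma$ and $|r'(y)|\leq|y|r(y)/\sigma^2$. An active group has density $H^{-1}T\prod\phi_B(y_i)$, where $T=\sum r(y_i)$, and its score in coordinate $a$ is $-y_a/B^2+r'(y_a)/T$. The first term has second moment at most $B^{-2}$. Let $\E_B$ refer to independent $N(0,B^2)$ coordinates. Under this law $T_a=T-r(y_a)$ is independent of $y_a$ and has mean $H-1$ and variance at most $HB/\sigma$. By Chebyshev's inequality, $T_a<H/4$ has probability at most $16B/(\sigma H)$. Since $r(y_a)/T\leq4B/(\sigma H)+\mathbf{1}\{T_a<H/4\}$, the second term has second moment
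\begin{equation*}
\frac1H\,\E_B\Big\{\frac{r'(y_a)^2}{T}\Big\}\leq\frac{\E_B\{y_a^2r(y_a)\}}{H\sigma^4}\cdot\frac{20B}{\sigma H}=\frac{20B}{\sigma^3H^2}\leq\frac{C}{B^2}.
\end{equation*}
For $G<6$ the same bound holds if all errors are taken to be $N(0,\sigma^2)$.

Consequently, translates of $q$ by vectors $u$ and $v$ are at squared Hellinger distance at most $C\sum(u_i-v_i)^2/B^2$. Let $K=\lceil(\nu/\sigma^2)^{1/(2m+1)}\rceil$ and $f_o=f_\theta$. The squared distance caused by changing $\theta_j$, averaged over $j$, is at most $C\gamma^2nK^{-2m-1}/B^2\leq C\gamma^2$. For small $\gamma$ the corresponding total variation distances average at most $1/2$. As in Assouad's lemma, the expected proportion of wrong coordinates is then at least $1/4$, and \eqref{eq:cube} applies.

\medskip\noindent\emph{Step 2: a lower bound of order $k^{-m}$.} Give the errors standard deviation $\sigma$ at the multiples of $G$ and $B$ elsewhere. The functions $\pm(\pi k)^{-m}\sin(\pi kt)$ belong to $\mathcal{H}(1)$, vanish at $t_G,t_{2G},\ldots$, and are at $\mathcal{L}^2$ distance at least $ck^{-m}$. As $B\to\infty$, the total variation distance between the two laws of the data tends to zero. This gives the bound.

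\medskip\noindent\emph{Step 3: the remaining range.} Let $c_0$ be a small constant, to be chosen last. If $s\nu>c_0$, then $h^{2m+1}\leq C\min(1,s^{2m}/\nu)$. The theorem then follows from Step 1 if $s^m=\sigma$, and from Step 2 if $s=1/k$. If $s\nu\leq c_0<s$, then $\nu<1$ and one of the two steps gives a constant lower bound. We may therefore assume that $s\leq c_0$ and $s\nu\leq c_0$. Then $G^{-1/3}=\nu/k\leq c_0$, and $s/h=\max\{s,(s\nu)^{3/(2m+1)}\}$ can be made as small as we wish. For a small constant $c_1\leq1$, take
\begin{equation}
\label{eq:B}
K=\lceil1/h\rceil,\qquad \gamma=c_1/10,\qquad B=c_1n^{1/2}h^{m+1/2}\leq c_1s^{m-1}G^2/n.
\end{equation}

Let $\zeta_*$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. With $s_j=2^js/16$ and independent variables $V_{jl}$, uniform on $[-1,1]$, define
\begin{equation*}
\xi(t)=c_2s^m\sum_{j\geq0:\,2^j\leq h/s}2^{3j/2}\sum_{l\in\mathbb{Z}}V_{jl}\,\zeta_*(t/s_j-l).
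\end{equation*}
Because $m\geq2$, we have $\|\xi^{(m)}\|_\infty\leq Cc_2\sum_j2^{(3/2-m)j}\leq1/2$ for a suitable $c_2$ depending only on $m$. Moreover,
\begin{equation}
\label{eq:xi}
\|\xi\|_\infty\leq Cs^m(h/s)^{3/2}\leq Ch^m(s/h)^{1/2}.
\end{equation}
Set $f_o=f_\theta+\xi$, with $\theta$, $\xi$ and $A$ independent. For small $c_0$ we have $f_o\in\mathcal{H}(1)$ and $\|f_o\|_\infty\leq a:=2\gamma h^m$. Since $nh\geq h/s$, we also have $B\geq h^m\geq\max(a,\sigma)$. Let $P_\theta$ be the law of the data given $\theta$, and let $Q$ be the law of $n$ independent $N(0,B^2)$ variables. We show that the Kullback--Leibler divergence satisfies
\begin{equation}
\label{eq:KL}
\mathrm{KL}(P_\theta,Q)\leq K/10.
\end{equation}
It suffices to treat $\sigma>0$. Indeed, $s$, $B$ and the prior do not depend on $\sigma$ once $\sigma\leq k^{-m}$, and the divergence is lower semicontinuous under weak convergence as $\sigma\downarrow0$.

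Let $(\xi',A')$ be an independent copy of $(\xi,A)$, and put $u_i=(f_\theta+\xi)(t_i)$ and $v_i=(f_\theta+\xi')(t_i)$. Then $\int(dP_\theta/dQ)^2dQ=\E\prod_i\int q_iq_i'/\phi_B$, where $q_i$ and $q_i'$ are the two conditional densities of $Y_i$. The $i$th integral takes one of three forms.
\begin{itemize}
\item If $i\notin A\cup A'$, it equals $\exp(u_iv_i/B^2)\leq\exp(a^2/B^2)$.
\item If $i\in A\setminus A'$, it equals $\exp\{u_iv_i/B^2-v_i^2(B^2-\sigma^2)/(2B^4)\}\leq\exp(a^2/B^2)$. The case $i\in A'\setminus A$ is symmetric.
\item If $i\in A\cap A'$, it equals $\Phi_i\,\E\{1/\phi_B(X)\}\leq CB\Phi_i$. Here $X$ is Gaussian with mean $(u_i+v_i)/2$ and variance $\sigma^2/2$, and $\Phi_i=\phi_{\sqrt2\sigma}(\xi(t_i)-\xi'(t_i))$.
\end{itemize}
Averaging over $A$ and $A'$, group by group, and using $na^2/B^2\leq K/25$, we find
\begin{align}
\int\Big(\frac{dP_\theta}{dQ}\Big)^2dQ&\leq e^{K/25}\,\E\prod_{\text{active groups}}\Big(1+\frac{CB}{H^2}\sum_{i\text{ in the group}}\Phi_i\Big)\nonumber\\
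&\leq e^{K/25}\Big\{1+\sum_{p\geq1}\Big(\frac{CB}{H^2}\Big)^p\sum_{i_1<\cdots<i_p}\E(\Phi_{i_1}\cdots\Phi_{i_p})\Big\},
\label{eq:second}
\end{align}
where consecutive indices in the inner sum differ by more than $H$.

We bound these expectations by a form of local nondeterminism \citep{Berman:1973}. Put $\kappa(d)=\{1+\min(d,h)/s\}^{-3/2}$ and $t_{i_0}=0$. We claim that
\begin{equation}
\label{eq:lnd}
\E(\Phi_{i_1}\cdots\Phi_{i_p})\leq\prod_{l=1}^pCs^{-m}\kappa(t_{i_l}-t_{i_{l-1}}).
\end{equation}
At each level $j$ there is an $l$ such that $\zeta_*(t/s_j-l)$ equals one at $t=t_{i_p}$ and vanishes for $t\leq t_{i_p}-2s_j$. Since $\phi_{\sqrt2\sigma}$ integrates to one, averaging $\Phi_{i_p}$ over this $V_{jl}$ alone gives at most $Cs^{-m}2^{-3j/2}$. For $p=1$, the coarsest level yields \eqref{eq:lnd}. For $p\geq2$ put $d=t_{i_p}-t_{i_{p-1}}$. If $d\geq s/8$, use the coarsest level with $2s_j\leq d$. The earlier factors do not involve the corresponding $V_{jl}$, and $2^{-3j/2}\leq C\kappa(d)$. If $d<s/8$, then $d>H/n\geq1/(6k)$ forces $s>1/k$. Hence $\sigma=s^m$ and $\Phi_{i_p}\leq s^{-m}\leq Cs^{-m}\kappa(d)$. Induction on $p$ proves \eqref{eq:lnd}.

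The gaps in \eqref{eq:lnd} add up to at most one. The sum of $\prod_l\kappa(t_{i_l}-t_{i_{l-1}})$ over all $i_1<\cdots<i_p$ is therefore at most $e^{K/40}W^p$, where
\begin{equation*}
W=\sum_{j\geq1}\kappa(j/n)e^{-Kj/(40n)}\leq n\int_0^\infty\kappa(y)e^{-Ky/40}dy\leq n\{2s+40h(s/h)^{3/2}\}\leq42ns.
\end{equation*}
Thus the expression in braces in \eqref{eq:second} is at most $e^{K/40}$ times a geometric series with ratio $CBns^{1-m}/G^2$. By \eqref{eq:B} this ratio is at most $Cc_1$, and we choose $c_1$ to make it at most $1/50$. Jensen's inequality now gives $\mathrm{KL}(P_\theta,Q)\leq K/25+K/40+1/40$, which proves \eqref{eq:KL}.

By \eqref{eq:KL}, the mutual information between $\theta$ and the data is at most $K/10$. As the $\theta_j$ are independent, their individual mutual informations with the data average at most $1/10$. By Fano's inequality and the concavity of the binary entropy, the expected proportion of wrong coordinates has binary entropy at least $\log2-1/10$, and hence exceeds $1/4$. So \eqref{eq:cube} holds. Finally, $K^{-1}\geq h/2$, and by \eqref{eq:xi} we may choose $c_0$ so that $\|\xi\|_\infty$ is at most half of the bound in \eqref{eq:cube}. The proof is complete.

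\subsection*{Proof of Theorem~\ref{Thm:2}}

Decreasing $G$ or $\sigma$ shrinks the class of errors. If $h_c>1$, we replace $\sigma$ by $n^{1/2}/G$ when $G^2\leq n$, and $(G,\sigma)$ by $(\lfloor n^{1/2}\rfloor,1)$ otherwise. This brings $h_c$ into $[1/2,1]$, so we may assume $h_c\leq1$. Give the errors standard deviation $\sigma$ at the multiples of $G$, and standard deviation $B$ on the set $O$ of remaining indices. The number $B$ will be taken large after everything else is fixed. Let $\psi$ be the average of the two one-sided derivatives of $\rho$.

\medskip\noindent\emph{Unbounded $\psi$.} Take $f_o=0$. Minimizers of \eqref{eq:crit} lie in the finite-dimensional space of natural splines, so $\|\widehat f_n\|_2\leq1$ implies $\|\widehat f_n\|_\infty<C_n$ for some finite $C_n$. Optimality under constant shifts then gives
\begin{equation*}
\sum_i\psi(\epsilon_i-C_n)\leq0\leq\sum_i\psi(\epsilon_i+C_n).
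\end{equation*}
The two inequalities fail on disjoint events of equal probability. As $B\to\infty$, a shift of $(\epsilon_i)_{i\in O}$ by $C_n$ changes its law by $o(1)$ in total variation. The sum $\sum_{i\in O}\psi(\epsilon_i)$ is symmetric, and with probability at least $1/2$ its modulus is at least $|\psi(\epsilon_1)|$, which tends to infinity in probability. The law of the other terms does not depend on $B$. Hence each inequality fails with probability at least $1/4-o(1)$, and all minimizers have $\|\widehat f_n\|_2>1$ with probability at least $1/2-o(1)$.

\medskip\noindent\emph{Bounded $\psi$.} Rescale $\rho$ and $\lambda$ so that $\psi(\infty)=1$. If $\epsilon_i$ has standard deviation $\tau$, then $M_i$ is even with $0\leq M_i''\leq2\phi_\tau(0)$, so $0\leq M_i(u)\leq\min(|u|,u^2/\tau)$. In particular, $D\geq Z$.

Fix $y>0$ and $\eta\in(0,1]$. By \eqref{eq:sob}, \eqref{eq:contr} and Markov's inequality, with probability at least $0.99$ we have $D(g)\geq-Cy(n\eta)^{-1/2}$ for all $g$ with $\|g\|_{(\eta)}\leq y$. As $D$ is convex and $D(0)=0$, this implies $D(g)\geq-C\max(y,\|g\|_{(\eta)})(n\eta)^{-1/2}$ for all $g$. Minimizing over the value of $J(g)$, we obtain on this event
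\begin{equation}
\label{eq:small}
\inf_{\|g\|_2\leq y}\{D(g)+\lambda J(g)^2\}\geq-\frac{Cy}{(n\eta)^{1/2}}-\frac{C\eta^{2m-1}}{n\lambda}.
\end{equation}
Put $\lambda_c=h_c^{2m}/(G\sigma)=h_c^m(nh_c)^{-1/2}$, and let $C_1\geq1$ be a large constant.

Suppose first that $\lambda\geq C_1\lambda_c$. With $K=\lceil1/h_c\rceil$ and $\zeta_j$ as in the previous proof, take $f_o=K^{-m}\sum_j\zeta_j$. Then $J(f_o)=J(\zeta)$, and integration by parts gives $|\int f_o^{(m)}g^{(m)}|\leq Ch_c^{-m}\|g\|_2$. Apply \eqref{eq:small} with $\eta=h_c$ and $y=\vartheta h_c^m$, where $0<\vartheta\leq1$. It shows that moving from $f_o$ to any $f$ with $\|f-f_o\|_2\leq\vartheta h_c^m$ lowers \eqref{eq:crit} by at most $C\lambda_c+C\vartheta\lambda$. For $B\geq G\sigma$, the variable $D(-f_o)$ has mean at most $2\lambda_c$ and standard deviation at most $\lambda_c$. With probability at least $0.99$, moving from $f_o$ to zero therefore lowers \eqref{eq:crit} by at least $J(\zeta)^2\lambda-12\lambda_c$. For small $\vartheta$ and large $C_1$ the second reduction is the greater, which proves the claim.

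Suppose next that $\lambda<C_1\lambda_c$, and take $f_o=0$. Define $\ell_\lambda<h_c$ by $\lambda=C_1\ell_\lambda^{2m}/(G\sigma)$. For a small constant $c_3\leq1$ put
\begin{equation*}
\ell=\max\Big(\ell_\lambda,\frac{c_3^2G^2}{n}\Big),\qquad K=\lceil1/\ell\rceil,\qquad u=\frac{c_3\ell^{2m}}{\lambda(n\ell)^{1/2}},\qquad \Gamma=\frac{u}{(n\ell)^{1/2}}.
\end{equation*}
Since $G^2/n\leq h_c^{2m+1}\leq h_c$, we have $\ell\leq h_c$. Hence $u\geq(c_3/C_1)G\sigma(nh_c)^{-1/2}=(c_3/C_1)h_c^m$. Define
\begin{equation*}
T_j=\sum_{i\in O}\sign(\epsilon_i)\zeta_j(t_i),\qquad g_*=u\sum_{j=1}^K\sign(T_j)\zeta_j.
\end{equation*}
We bound the three contributions to $D(g_*)+\lambda J(g_*)^2$.

As $B\to\infty$, the indices in $O$ contribute $-(u/n)\sum_j|T_j|+o_P(1)$. Since $n/K\geq c_3^2G_0^2/2$, for large $G_0$ each $T_j$ has standard deviation $v_j\geq c(n/K)^{1/2}$. Khintchine's inequality gives $\E|T_j|\geq2^{-1/2}v_j$, while $\E(\sum|T_j|)^2\leq(\sum v_j)^2$. By the Paley--Zygmund inequality, $(u/n)\sum|T_j|\geq c_4\Gamma$ with probability at least $0.4$, where $c_4$ does not depend on $c_3$.

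The other errors are independent of $g_*$. Given $g_*$, their contribution has standard deviation at most $u(nG)^{-1/2}\leq G^{-1/2}\Gamma$ and mean at most $\min(u,u^2/\sigma)/G$. This mean is at most $c_3\Gamma$, because $u^2/(G\sigma)=c_3\Gamma/C_1$ if $\ell=\ell_\lambda$, and $u/G=c_3\Gamma$ otherwise. Lastly, $\lambda J(g_*)^2\leq C\lambda u^2\ell^{-2m}=Cc_3\Gamma$.

Choosing $c_3$ small, then $G_0$ large and then $B$ large, we obtain $D(g_*)+\lambda J(g_*)^2\leq-c_4\Gamma/2$ with probability at least $0.38$. On the other hand, for $\eta=\vartheta\ell$ and $y=\vartheta u$ the right-hand side of \eqref{eq:small} equals $-C(\vartheta^{1/2}+\vartheta^{2m-1}/c_3)\Gamma$. This exceeds $-c_4\Gamma/2$ if $\vartheta$ is small. With probability at least $0.37$, every minimizer therefore has $\|\widehat f_n\|_2>\vartheta u\geq ch_c^m$. The proof is complete.

\subsection*{Proofs of Theorems~\ref{Thm:3} and~\ref{Thm:4}}

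The next lemma follows the reproducing kernel approach of \citet{Eg:2009} and \citet{Kal:2020}. Our norm also includes the individual curvatures, which may vanish or be very large.

\begin{lemma}
\label{Lem:2}
Assume (A1)--(A2) and $f_o\in\mathcal{W}(1)$. Let $\rho\geq0$ be Lipschitz, and let $L_i$ be the Lipschitz constant of $u\mapsto\rho(\epsilon_i-u)$ on $[-3,3]$. Suppose that there are $a,V>0$ and $b_i\geq0$, with $b_i\geq G$ for precise $i$, such that
\begin{equation*}
M_i(u)\geq cab_iu^2\quad(|u|\leq3),\qquad \E(L_i^2)\leq CV(1+b_i^{5/7}).
\end{equation*}
Let $1/k\leq\eta\leq1$, $\lambda=a\eta^{2m}$ and $\Delta^2=\eta^{2m}+V/(na^2\eta)$. Then, for $x\geq1$, all restricted M-type smoothing splines satisfy $\|\widehat f_n-f_o\|_{(\eta)}\leq x\Delta$ with probability at least $1-C/x$.
\end{lemma}

\begin{proof}
Equip $\mathcal{W}^{m,2}([0,1])$ with the Hilbert norm
\begin{equation*}
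\|g\|_*^2=\frac1n\sum_{i=1}^nb_ig(t_i)^2+\eta^{2m}\{\|g\|_2^2+J(g)^2\},
\end{equation*}
and let $\mathcal{K}$ be the reproducing kernel. We first show that $\|g\|_{(\eta)}\leq C\|g\|_*$. If $k<4m$ this follows from $\eta\geq1/k$. Otherwise divide $[0,1]$ into $\lfloor k/(4m)\rfloor$ equal intervals. Each such interval $I$ contains $m$ precise points at mutual distance at least $1/k$. Taylor's theorem and Lagrange interpolation at these points give $\|g\|_I^2\leq C\sum g(t_i)^2+Ck^{1-2m}\int_I|g^{(m)}|^2$. Multiplying by the length of $I$ and summing, we obtain
\begin{equation*}
\|g\|_2^2\leq\frac Ck\sum_{i\text{ precise}}g(t_i)^2+Ck^{-2m}J(g)^2\leq C\|g\|_*^2.
\end{equation*}
By \eqref{eq:sob}, it follows that $\mathcal{K}(t,t)\leq C/\eta$.

We next show that the kernel is smaller, on average, where $b_i$ is large. For an integer $p\geq1$, consider the closed subspace of functions whose derivatives of orders $0,\ldots,m-1$ vanish at $0,1/p,\ldots,(p-1)/p$. Its members satisfy $g(t)^2\leq p^{1-2m}J(g)^2$, so its kernel is at most $p^{1-2m}\eta^{-2m}$ on the diagonal. Its orthogonal complement has an orthonormal basis of at most $mp$ functions $g_j$, and each satisfies $n^{-1}\sum_{i:\,b_i>2^l}g_j(t_i)^2\leq2^{-l}$. Taking $p=\lceil2^{l/(2m)}/\eta\rceil$ for $l\geq0$, we find
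\begin{equation*}
\frac1n\sum_{i:\,b_i>2^l}\mathcal{K}(t_i,t_i)\leq mp2^{-l}+p^{1-2m}\eta^{-2m}\leq\frac C\eta\,2^{-l\{1-1/(2m)\}}\leq\frac C\eta\,2^{-3l/4}.
\end{equation*}
Since $5/7<3/4$, summation over $l$ gives $n^{-1}\sum_i(1+b_i^{5/7})\mathcal{K}(t_i,t_i)\leq C/\eta$. Now \eqref{eq:contr} yields
\begin{equation}
\label{eq:Z}
\E\sup\{|Z(g)|:\|g\|_\infty\leq3,\ \|g\|_*\leq y\}\leq Cy\{V/(n\eta)\}^{1/2}\leq Cya\Delta.
\end{equation}

Let $g=\widehat f_n-f_o$, so that $\|g\|_\infty\leq3$. Comparison with $f_o$ gives $D(g)+\lambda J(\widehat f_n)^2\leq\lambda$, and $J(g)^2\leq2J(\widehat f_n)^2+2$. Hence $ca\|g\|_*^2\leq|Z(g)|+Ca\Delta^2$. If $x$ exceeds a large constant and $2^jx\Delta<\|g\|_*\leq2^{j+1}x\Delta$, it follows that $|Z(g)|\geq ca(2^jx\Delta)^2$. By \eqref{eq:Z} and Markov's inequality this has probability at most $C/(2^jx)$. Summing over $j\geq0$ and adjusting the constants proves the lemma.
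\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:3}]
For the loss \eqref{eq:loss}, put $y_i=G^{2/3}(1+S_i/w)^{-1}$. Since $3\leq w/2$, Lemma~\ref{Lem:1} applied to the two terms of the loss gives, for $|u|\leq3$,
\begin{equation*}
M_i(u)\geq\frac{cu^2}{\sigma^2}\Big[\mathbf{1}\{i\text{ precise}\}+G^{-1/15}\E\{(1+S_i/w)^{-7/5}\}\Big]=\frac{cb_iu^2}{G\sigma^2},
\end{equation*}
where $b_i=G\,\mathbf{1}\{i\text{ precise}\}+\E(y_i^{7/5})$. Further, $wL_i\leq\mathbf{1}\{|\epsilon_i|\leq2w\}+CG^{-1/15}(1+|\epsilon_i|/w)^{-2/5}$. Integrating over $U_i$ and using Jensen's inequality,
\begin{equation*}
\E(L_i^2)\leq\frac{C}{\sigma^2}\E\big\{(1+S_i/w)^{-1}+G^{-2/15}(1+S_i/w)^{-4/5}\big\}=\frac{C\,\E(y_i+y_i^{4/5})}{G^{2/3}\sigma^2}\leq\frac{C(1+b_i^{5/7})}{G^{2/3}\sigma^2}.
\end{equation*}
So Lemma~\ref{Lem:2} applies with $a=1/(G\sigma^2)$, $V=1/(G^{2/3}\sigma^2)$ and $\eta=h\geq1/k$. Here $V/(na^2)=\sigma^2/\nu=h^{2m+1}$, so that $\Delta^2=2h^{2m}$. The bounds for the derivatives follow from \eqref{eq:sob}.

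The same inequality shows that $\|\widehat f_n-f_o\|_\infty<1$, and hence $\|\widehat f_n\|_\infty<2$, with probability at least $1-Ch^{m-1/2}$. On this event $\widehat f_n$ equals the natural spline interpolating it at the $t_i$. Otherwise a small step towards that spline would respect the restriction, leave the residuals unchanged and reduce the penalty.

For $\rho(x)=|x|/\sigma$, Lemma~\ref{Lem:1} and \eqref{eq:third} allow the choice $b_i=G\,\mathbf{1}\{i\text{ precise}\}$, $a=1/(G\sigma^2)$ and $V=\sigma^{-2}$. Then $V/(na^2)=h_c^{2m+1}$, and we conclude in the same way with $\eta=h_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:4}]
Put $a=\sigma^{-3/2}/G\leq1$ and define $h_*$ by $h_*^{2m+1}=\log(en)/(na^{4/3})=\sigma^2\log(en)/\nu$. Then $h_*\geq1/k$. Since the error never exceeds $3$, we may assume $h_*\leq1$, and then $\log(e/a)\leq\log(en)$.

Let $y_i=(1+S_i)^{-3/2}/a$ and $b_i=36\,\E y_i$. By \eqref{eq:third}, $b_i\geq12\cdot5^{-3/2}G\geq G$ for precise $i$. For the loss in \eqref{eq:sqrt}, Lemma~\ref{Lem:1} gives $M_i(u)\geq cab_iu^2$ when $|u|\leq3$. Moreover $L_i^2\leq C/(1+|\epsilon_i|)$. As $y^{2/3}\log(1/y)$ is bounded above,
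\begin{equation*}
\E(L_i^2)\leq C\,\E\Big\{\frac{1+\log(1+S_i)}{1+S_i}\Big\}\leq C\,\E\Big\{(ay_i)^{2/3}\log\frac{e}{ay_i}\Big\}\leq Ca^{2/3}\log(en)\,(1+b_i^{2/3}).
\end{equation*}
The conditions of Lemma~\ref{Lem:2} thus hold with $V=a^{2/3}\log(en)$, for which $V/(na^2)=h_*^{2m+1}$.

Let $l_*$ be the smallest $l\geq0$ with $2^{-l}\leq a$. For $l_*\leq l\leq l_n$ put $x_l=2^{-l}/a\leq2^{l_*-l}$ and $\eta_l=x_l^{1/(2m)}h_l$, so that $\lambda_l=a\eta_l^{2m}$. We have $h_l=x_l^{-4/(6m+3)}h_*$ and $1/(2m)\leq4/(6m+3)$, whence $h_*\leq\eta_l\leq1$. In Lemma~\ref{Lem:2} we therefore have $\Delta^2\leq2\eta_l^{2m}=2x_lh_l^{2m}$, and
\begin{equation*}
\Pr\big(\|\widehat f_{n,l}-f_o\|_2>h_l^m\big)\leq C2^{-(l-l_*)/2}.
\end{equation*}
Fix an integer $q\geq0$ with $l_*+q\leq l_n$. With probability at least $1-C2^{-q/2}$ we have $\|\widehat f_{n,l}-f_o\|_2\leq h_l^m$ for all $l_*+q\leq l\leq l_n$. On this event $\widehat l\leq l_*+q$, and
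\begin{equation*}
\|\widehat f_{n,\widehat l}-f_o\|_2\leq h_{l_*+q}^m+2\sum_{j<l_*+q}h_{j+1}^m\leq Ch_{l_*+q}^m\leq C2^qh_*^m.
\end{equation*}
If $l_*+q>l_n$, then $h_{l_*+q}>1$ and the final bound holds trivially. Choosing $2^q$ proportional to $x$ completes the proof.
\end{proof}

\end{document}
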